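# The Augustin Mean Without the Finite Information Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite positive order other than one, a unique Augustin mean is shown to exist whenever some output state is at finite Rényi divergence from the output of almost every input letter. The Augustin information may be infinite. The condition cannot be weakened, because the Augustin operator is nowhere defined without it. The result holds for classical channels with countably generated output σ-algebras and, with the Petz divergence, for classical-quantum channels on separable Hilbert spaces. The mean solves the Augustin fixed point equation, and it is the unique continuous extension of the minimizer from the input distributions with finite Augustin information. For classical channels, the map from the input distribution to its order $\alpha$ mean obeys the data processing inequality for every $f$-divergence when $\alpha>1$. When $\alpha<1$, it does so on all classical channels for the Rényi divergence of order $\lambda\in(0,\infty)$ if and only if $1-\alpha\le\lambda\le\alpha$.

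## I. Introduction

The random coding, sphere packing, and strong converse exponents [1]–[3] quantify how fast the performance of block codes on a memoryless channel approaches its limit. Under composition or cost constraints, their most direct expressions use the information measures of Augustin [4]–[6]. The same is true of the sphere packing exponent of classical-quantum channels [7]. The basic quantity is the order $\alpha$ Augustin information of an input distribution $p$ on a channel $W$,

$$I_\alpha(p;W)=\inf_q \mathbf E_p\big[D_\alpha(W(X)\|q)\big].\tag{1}$$

Its analysis rests on the minimizer, called the Augustin mean, for which no general formula is available.

For finitely supported $p$, the existence of the mean and its description as a fixed point of the Augustin operator go back to [4], [6]. The most general classical result we know of is due to Cheng and Nakiboğlu [8, Lemmas 5 and 7]. They assume a countably generated output σ-algebra and $I_\alpha(p;W)<\infty$. They prove that (1) has a unique minimizer, that it is the only fixed point dominating a certain measure $\tilde q_p$, and that the suboptimality of any $q$ lies between two Rényi divergences.

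Quantum Augustin means of finitely supported input distributions are studied in [9], [10]. A dual description by functions on the input set is given in [11], which we know through the account in [12, §2.1]. Rates of convergence to the mean in finite dimensions are obtained in [12], [13].

If $I_\alpha(p;W)=\infty$, then every $q$ attains the infimum in (1). This happens even on the scalar Gaussian channel. The fixed point equation, which Verdú [14] takes as the definition of the mean, can still be meaningful: it requires $D_\alpha(W(X)\|q)$ to be finite, but not to be integrable.

We prove that this equation has exactly one solution whenever it is meaningful for at least one $q$. The conclusions of [8, Lemmas 5 and 7] then remain true, with differences of expected divergences replaced by expectations of differences. The existence and uniqueness proof does not use [8], and it also covers the Petz divergence on separable Hilbert spaces. We further bound the change in the mean in terms of the change in $p$, with constants that do not depend on the channel. To our knowledge, these bounds are new even for finite alphabets.

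In §II we describe the two models and the condition that replaces the finiteness of (1). In §III we prove existence and uniqueness (Theorem 1). In §IV we establish the optimality of the mean (Theorem 2) and give examples. In §V we prove the continuity bounds and the data processing inequalities (Theorem 3). In §VI we relate our methods to earlier ones.

## II. Preliminaries

Throughout, $\alpha\in(0,\infty)\setminus\{1\}$. We omit the order one, for which the mean is the average of $W$ under $p$. The input space is an arbitrary measurable space, and $\mathbf E$ is the expectation over $X\sim p$. We write $\prec$ for absolute continuity, $\sim$ for equivalence of measures, and $\|\cdot\|$ for the total variation or trace norm. We set $0\cdot\infty=0$ and $0^{-s}=\infty$ for $s>0$.

**Classical model.** The channel $W$ is a transition probability into a space with a countably generated σ-algebra. A *state* is a probability measure on that space. Let $q_p=\mathbf E[W(X)]$.

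A *reference measure* is a probability measure $\nu$ with $q_p\prec\nu$. We always choose it to dominate the states under discussion. We identify these states with their densities and write $\operatorname{tr}a=\int a\,d\nu$.

The $\nu$-absolutely continuous part of $W(x)$ has a density $w_x(y)$ that is jointly measurable in $(x,y)$ [15, Ch. V, Thm. 58]. Any given $q_p$-null set is $W(x)$-null $p$-a.s. Hence this part is $p$-a.s. the same for any two reference measures. As in [8], $\tilde q_p$ is the measure with density $\mathbf E[w_X]$.

The Rényi divergence between two states is

$$D_\alpha(u\|q)=\tfrac1{\alpha-1}\ln\operatorname{tr}[u^\alpha q^{1-\alpha}],\tag{2}$$

and $D_1$ is the Kullback–Leibler divergence. These divergences are nondecreasing in the order, nonnegative, and zero only for $u=q$ [16].

**Quantum model.** A *state* is a density operator on a separable Hilbert space, and $\operatorname{tr}$ is the trace. The channel is a weakly measurable family of states $W(x)=w_x$. Expectations of operators are taken in the weak sense.

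Let states $u$ and $q$ have eigenvalues $a_i$ and $b_j$, with orthonormal eigenbases $e_i$ and $f_j$. Their Petz divergence is the classical divergence between the Nussbaum–Szkoła distributions $a_i|e_i^*f_j|^2$ and $b_j|e_i^*f_j|^2$ [17]. Thus (2) holds with

$$\operatorname{tr}[u^\alpha q^{1-\alpha}]=\sum\nolimits_j b_j^{1-\alpha}f_j^*u^\alpha f_j.$$

The divergence vanishes only for $u=q$, because $e_i^*(u-q)f_j=(a_i-b_j)e_i^*f_j$.

Statements that do not name a model apply to both.

**Definition 1.** Let $\mathcal D_{\alpha,p}$ be the set of states $q$ with $D_\alpha(W(x)\|q)<\infty$ for $p$-almost every $x$. We call $p$ *admissible* for the order $\alpha$ if $\mathcal D_{\alpha,p}$ is nonempty.

Put $Z_x(q)=e^{(\alpha-1)D_\alpha(W(x)\|q)}$. If $\alpha>1$ and $p$ is admissible, then $\operatorname{tr}w_x=1$ $p$-a.s., since in the classical model a finite divergence forces $W(x)\prec q$. Hence, for every order, admissible $p$, and state $q$,

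$$Z_x(q)=\operatorname{tr}[w_x^\alpha q^{1-\alpha}]\qquad p\text{-a.s.}\tag{3}$$

**Definition 2.** An *order $\alpha$ Augustin mean* of $p$ is a state $q\in\mathcal D_{\alpha,p}$ satisfying

$$q^\alpha=\mathbf E\big[w_X^\alpha/Z_X(q)\big].\tag{4}$$

Theorem 2 shows that this agrees with the usual definition when (1) is finite.

**Remark 1.** In the classical model, the tilted channel $W_\alpha^q(x)$ has density $w_x^\alpha q^{1-\alpha}/Z_x(q)$. The Augustin operator $T_{\alpha,p}(q)=\mathbf E[W_\alpha^q(X)]$ therefore makes sense exactly on $\mathcal D_{\alpha,p}$. On $\{q>0\}$, equation (4) says that $T_{\alpha,p}(q)=q$. On $\{q=0\}$, it says that $\mathbf E[w_X]=0$. Thus (4) is equivalent to

$$T_{\alpha,p}(q)=q\quad\text{and}\quad\tilde q_p\prec q.$$

In particular, it does not depend on $\nu$. The second condition is automatic for $\alpha>1$. Comparing the zero sets of the two sides of (4) shows that $q\sim\tilde q_p$.

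Let $\bar q$ be an Augustin mean and $q$ any state. Multiply (4) for $\bar q$ by $q^{1-\alpha}$ and take the trace. By Tonelli's theorem and (3),

$$\mathbf E\big[Z_X(q)/Z_X(\bar q)\big]=\operatorname{tr}[\bar q^\alpha q^{1-\alpha}].\tag{5}$$

For $\alpha>1$ we need some further notation. Let $\theta=1-1/\alpha$. An *element* is a nonnegative, $\nu$-a.e. finite measurable function in the classical model, and a positive trace class operator in the quantum model. For elements $a$ and $b$, set

$$\langle a,b\rangle=\sup_{\varepsilon>0}\operatorname{tr}[a(b+\varepsilon)^{-\theta}].$$

In the classical model we also allow $a$ to take the value $\infty$. Then (3) reads $Z_x(q)=\langle w_x^\alpha,q^\alpha\rangle$.

A *weight* is a measurable function $c$ from the input space to $[0,1]$. We write

$$B(c)=\mathbf E[c(X)w_X^\alpha],\qquad G(c)=\operatorname{tr}\big[B(c)^{1/\alpha}\big],\qquad z_x(c)=\langle w_x^\alpha,B(c)\rangle.$$

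The last quantity is defined when $B(c)$ is an element, which is the case if $G(c)<\infty$.

**Lemma 1.** *Let $\alpha>1$, and let $b,b'$ be elements.*

(a) *If $b\le b'$, then $b^{1/\alpha}\le b'^{1/\alpha}$ and $\langle a,b\rangle\ge\langle a,b'\rangle$. Also, $\langle a,sb\rangle=s^{-\theta}\langle a,b\rangle$ for $s>0$.*

(b) *$\langle b,b\rangle=\operatorname{tr}b^{1/\alpha}$ and $\langle B(c),b\rangle=\mathbf E[c\,\langle w_X^\alpha,b\rangle]$. Hence $G(c)=\mathbf E[c\,z(c)]$ whenever $B(c)$ is an element.*

(c) *$\operatorname{tr}a^{1/\alpha}\le\frac1\alpha\langle a,b\rangle+\theta\operatorname{tr}b^{1/\alpha}$.*

(d) *If $c_n\uparrow c$, then $G(c_n)\uparrow G(c)$. If $c_n\downarrow c$ and $G(c_1)<\infty$, then $z_x(c_n)\uparrow z_x(c)$.*

(e) *If $c\le c'$ and $G(c')<\infty$, then $G(c')-G(c)\ge\frac1\alpha\mathbf E[(c'-c)\,z(c')]$.*

The next lemma shows how to check admissibility.

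**Lemma 2.**

(a) *An input distribution is admissible iff it is a total variation limit of input distributions with finite order $\alpha$ Augustin information.*

(b) *Every countable mixture of point masses is admissible.*

(c) *Let $\alpha<1$. In the quantum model every $p$ is admissible. In the classical model, $p$ is admissible iff $p\{x:W(x)\perp q_p\}=0$.*

(d) *Let $\alpha>1$. Then $p$ is admissible iff $\operatorname{tr}w_x=1$ $p$-a.s. and $\operatorname{tr}\big[(\mathbf E_{p'}[w_X^\alpha])^{1/\alpha}\big]<\infty$ for some $p'\sim p$.*

Lemmas 1 and 2 are proved in Appendices A and B.

## III. Existence of a Unique Augustin Mean

For $\alpha<1$, the quantity $Z_x(q)$ is a bounded linear functional of $q^{1-\alpha}$. We solve a bounded version of (1) and pass to the limit in its first order condition.

**Lemma 3.** *If $\alpha<1$, every admissible $p$ has exactly one Augustin mean.*

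*Proof.* Let $\tau=1/(1-\alpha)$. Let $\mathcal K$ be the positive part of the unit ball of $L^\tau(\nu)$, or of the Schatten class of index $\tau$. These spaces are reflexive, with dual index $1/\alpha$ (see [18] for the Schatten classes). Hence the closed convex set $\mathcal K$ is weakly sequentially compact.

Each functional $\ell_x(f)=\operatorname{tr}[w_x^\alpha f]$ is weakly continuous, and it maps $\mathcal K$ into $[0,1]$ by Hölder's inequality. For $\varepsilon>0$, bounded convergence shows that $f\mapsto\mathbf E[\ln(\varepsilon+\ell_X(f))]$ is weakly sequentially continuous on $\mathcal K$. Let $f_\varepsilon$ maximize it. The derivative at $f_\varepsilon$ towards any $g\in\mathcal K$ is nonpositive, so

$$\mathbf E\left[\frac{\ell_X(g)}{\varepsilon+\ell_X(f_\varepsilon)}\right]\le\mathbf E\left[\frac{\ell_X(f_\varepsilon)}{\varepsilon+\ell_X(f_\varepsilon)}\right]\le1.$$

Choose $\varepsilon_n\downarrow0$ such that $f_{\varepsilon_n}$ converges weakly to some $f\in\mathcal K$. Then $\ell_x(f_{\varepsilon_n})\to\ell_x(f)$ for every $x$.

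For $q_0\in\mathcal D_{\alpha,p}$ and $g=q_0^{1-\alpha}$, we have $\ell_x(g)>0$ $p$-a.s. Fatou's lemma for this $g$ shows that $\ell_x(f)>0$ $p$-a.s. For general $g$, it gives

$$\mathbf E[\ell_X(g)/\ell_X(f)]\le1\qquad\forall g\in\mathcal K.\tag{6}$$

Put $b=\mathbf E[w_X^\alpha/\ell_X(f)]$. In the quantum model, (6) for rank one projections shows that this defines a bounded positive operator. In both models, (6) says that $\operatorname{tr}[bg]\le1$ on $\mathcal K$. By duality, $\operatorname{tr}b^{1/\alpha}\le1$.

Thus $u=b^{1/\alpha}$ and $q=f^\tau$ have trace at most one, while

$$\operatorname{tr}[u^\alpha q^{1-\alpha}]=\operatorname{tr}[bf]=1.$$

By Hölder's inequality both are states, and then $D_\alpha(u\|q)=0$. Hence $u=q$. Since $Z_x(q)=\ell_x(f)>0$ $p$-a.s., the state $q$ lies in $\mathcal D_{\alpha,p}$ and satisfies (4).

If $q$ and $q'$ are two means, then (5) and $t+1/t\ge2$ give

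$$\operatorname{tr}[q^\alpha q'^{1-\alpha}]+\operatorname{tr}[q'^\alpha q^{1-\alpha}]\ge2.$$

Neither term exceeds one, so $D_\alpha(q\|q')=0$. ∎

For $\alpha>1$ we argue by monotonicity. Call a weight $c$ a *subsolution* if $B(c)$ is an element and $c(x)z_x(c)\le1$ $p$-a.s. By Lemma 1(b), every subsolution satisfies

$$G(c)\le1.\tag{7}$$

**Lemma 4.** *Let $\alpha>1$ and let $p$ be admissible. There is a subsolution $c_*$ such that $c\le c_*$ $p$-a.s. for every subsolution $c$. It satisfies $c_*=1/z(c_*)$ $p$-a.s.*

*Proof.* The zero weight is a subsolution. If $c$ and $c'$ are subsolutions, then $B(c\vee c')\le B(c)+B(c')$ is an element, and $z(c\vee c')\le z(c)\wedge z(c')$. So $c\vee c'$ is a subsolution.

If subsolutions $c_n$ increase to $c$, then $G(c)\le1$ by (7) and Lemma 1(d). Moreover $c_nz(c)\le c_nz(c_n)\le1$. So $c$ is a subsolution.

It follows that $\mathbf E[c]$ attains its supremum over all subsolutions at some $c_*$. For any subsolution $c$ we have $\mathbf E[c\vee c_*]\le\mathbf E[c_*]$, so $c\le c_*$ $p$-a.s.

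Let $\hat c=1\wedge(1/z(c_*))$. Then $\hat c\ge c_*$ $p$-a.s. By Lemma 1(b),(c),

$$G(\hat c)\le\tfrac1\alpha\mathbf E[\hat c\,z(c_*)]+\theta G(c_*)\le1.$$

Also $\hat c\,z(\hat c)\le\hat c\,z(c_*)\le1$. Hence $\hat c$ is a subsolution, and $\hat c=c_*$ $p$-a.s.

Finally, Lemma 1(c) with $a=w_x^\alpha$ gives $1\le z_x(c_*)/\alpha+\theta$ $p$-a.s. Thus $z_x(c_*)\ge1$, and the minimum with one can be dropped. ∎

The main difficulty is that $c_*$ might vanish on a set of positive probability. We exclude this by repeatedly discarding the input letters that are poorly covered by the remaining ones.

**Lemma 5.** *Under the hypothesis of Lemma 4, $c_*>0$ $p$-a.s.*

*Proof.* Suppose not, and take $q_0\in\mathcal D_{\alpha,p}$. For some finite $M$, the set

$$S_0=\{x:c_*(x)=0,\ Z_x(q_0)\le M\}$$

has positive probability. Lemma 1(b),(c) with $b=q_0^\alpha$ gives

$$G(\mathbb 1_{S_0})\le M/\alpha+\theta<\infty.\tag{8}$$

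Fix $K\ge1$ with $Kp(S_0)>\alpha G(\mathbb 1_{S_0})$. Define

$$S_{n+1}=\{x\in S_n:z_x(\mathbb 1_{S_n})\le K\},\qquad S=\bigcap\nolimits_nS_n.$$

By Lemma 1(e),

$$G(\mathbb 1_{S_n})-G(\mathbb 1_{S_{n+1}})\ge\tfrac K\alpha\,p(S_n\setminus S_{n+1}).$$

Summing over $n$ gives $p(S_0\setminus S)\le\alpha G(\mathbb 1_{S_0})/K<p(S_0)$. Thus $p(S)>0$.

By Lemma 1(d), $z_x(\mathbb 1_S)\le K$ on $S$. For $c=K^{-\alpha}\mathbb 1_S$ and $x\in S$, we therefore have

$$c(x)z_x(c)=K^{-\alpha}K^{\alpha-1}z_x(\mathbb 1_S)\le1.$$

So $c$ is a subsolution that exceeds $c_*$ on $S$. This contradicts Lemma 4. ∎

**Theorem 1.** *Let $\alpha\in(0,\infty)\setminus\{1\}$, and let $W$ be a channel in either model. An input distribution $p$ has an order $\alpha$ Augustin mean iff it is admissible. The mean is then unique, and we denote it by $q_{\alpha,p}$.*

*In the classical model, $q_{\alpha,p}\sim\tilde q_p$, and $q_{\alpha,p}$ is the only fixed point of $T_{\alpha,p}$ that dominates $\tilde q_p$. For $\alpha>1$ it is the only fixed point.*

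*Proof.* Admissibility is necessary by definition. For $\alpha<1$, existence and uniqueness are given by Lemma 3.

Let $\alpha>1$. Lemmas 4 and 5 give $c_*z(c_*)=1$ $p$-a.s., so $G(c_*)=1$ by Lemma 1(b). Hence $\bar q=B(c_*)^{1/\alpha}$ is a state, and $Z_x(\bar q)=1/c_*(x)<\infty$ $p$-a.s. Thus $\bar q$ is a mean.

If $q$ is any mean, then $c=1/Z(q)$ is a subsolution with $B(c)=q^\alpha$. Lemmas 4 and 1(a) give $q\le\bar q$. Both have unit trace, so $q=\bar q$.

The remaining assertions follow from Remark 1. ∎

## IV. Optimality Properties of the Augustin Mean

For an admissible $p$ and any state $q$, the difference

$$\Delta_q(x)=D_\alpha(W(x)\|q)-D_\alpha(W(x)\|q_{\alpha,p})$$

is $p$-a.s. well defined in $(-\infty,\infty]$. Its lower tail is exponentially small even if neither term is integrable.

**Theorem 2.** *Let $p$ be admissible, let $q$ be a state, and put $\kappa=|\alpha-1|/(1\vee\alpha)$.*

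(a) *We have $\mathbf E[e^{(\alpha-1)\Delta_q}]=e^{(\alpha-1)D_\alpha(q_{\alpha,p}\|q)}$ and $\mathbf E[e^{-\kappa\Delta_q}]\le1$.*

(b) *The expectation $\mathbf E[\Delta_q]$ exists in $[0,\infty]$, and it is zero only for $q=q_{\alpha,p}$. If $I_\alpha(p;W)<\infty$, then $q_{\alpha,p}$ is the unique minimizer in (1).*

(c) *In the classical model,*

$$D_{1\wedge\alpha}(q_{\alpha,p}\|q)\le\mathbf E[\Delta_q]\le D_{1\vee\alpha}(q_{\alpha,p}\|q).$$

*Proof.* Write $\bar q=q_{\alpha,p}$.

(a) The identity is (5), and it implies the inequality when $\alpha<1$.

Let $\alpha>1$. Put $c=1/Z(q)$ and $t=c/c_*=e^{-(\alpha-1)\Delta_q}$. Lemma 1(b),(c) with $b=q^\alpha$ gives $G(c)\le1$.

For $s\ge0$, consider the weight $h_s=c\wedge sc_*$. Let $0\le s<s'$. Then $h_{s'}-h_s=(s'-s)c_*$ on $\{t\ge s'\}$. Also $B(h_{s'})\le s'B(c_*)$, so $z(h_{s'})\ge s'^{-\theta}/c_*$. Lemma 1(e) now gives

$$G(h_{s'})-G(h_s)\ge\tfrac1\alpha(s'-s)\,s'^{-\theta}\,p\{t\ge s'\}.$$

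Sum this over the grid $0,\delta,2\delta,\dots$ and let $\delta\downarrow0$. Since $s^{-\theta}p\{t\ge s\}$ is nonincreasing, we obtain

$$1\ge G(c)\ge\int_0^\infty\tfrac1\alpha s^{\frac1\alpha-1}p\{t\ge s\}\,ds=\mathbf E[t^{1/\alpha}]=\mathbf E[e^{-\kappa\Delta_q}].$$

(b) We have $\kappa\Delta_q\ge1-e^{-\kappa\Delta_q}$, with equality only where $\Delta_q=0$. By (a), the negative part of $\Delta_q$ is integrable and $\mathbf E[\Delta_q]\ge0$. Equality forces $\Delta_q=0$ $p$-a.s., and then $q=\bar q$ by the identity in (a).

If the objective in (1) is finite at $q$, it is also finite at $\bar q$, and the difference of the two values is $\mathbf E[\Delta_q]$. This proves the last assertion.

(c) We use Jensen's inequality twice, as in [6], [8]. Applied to the identity in (a), it gives

$$(\alpha-1)\mathbf E[\Delta_q]\le(\alpha-1)D_\alpha(\bar q\|q).$$

For the other bound, let $V_x=W_\alpha^{\bar q}(x)$, and let $r=q/\bar q$ on $\{\bar q>0\}$. By (4), for $p$-almost every $x$ the density $w_x$ vanishes $\nu$-a.e. on $\{\bar q=0\}$. Hence

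$$(\alpha-1)\Delta_q(x)=\ln\int r^{1-\alpha}dV_x\ge(\alpha-1)\int\ln\tfrac1r\,dV_x.$$

We have $\mathbf E[V_X]=\bar q$, and $(\ln r)^+\le r$ is $\bar q$-integrable. So the last integral is $p$-a.s. well defined, and its expectation is $D_1(\bar q\|q)$. Dividing both displayed inequalities by $\alpha-1$ gives (c). ∎

**Example 1 (A mean with infinite Augustin information).** Let $W(x)$ be Gaussian with mean $x$, unit variance, and density $\phi_x$. Since $D_\alpha(W(x)\|W(0))=\alpha x^2/2$, every input distribution on $\mathbb R$ has a mean for every $\alpha$.

Now let $p$ be a distribution on $\mathbb Z$ with infinite entropy. For $\alpha<1$, Hölder's inequality gives

$$e^{-D_\alpha(W(x)\|q)}\le\Big(\int\sqrt{\phi_0(y)}\,dy\Big)^{\frac\alpha{1-\alpha}}\int\phi_x^{\frac{\alpha}{2(1-\alpha)}}dq.$$

The right side is summable over $x\in\mathbb Z$. Gibbs' inequality then gives $\mathbf E[D_\alpha(W(X)\|q)]=\infty$ for every $q$. By monotonicity in the order, $I_\alpha(p;W)=\infty$ for all $\alpha$, so [8] does not apply at any order.

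Similarly, coherent states have finite Petz divergence of every finite order from a faithful thermal state. So every input distribution on the coherent state channel has a mean for every $\alpha$.

**Example 2 (Absolute continuity is not enough).** Let the input and output spaces be the circle $\mathbb R/\mathbb Z$ with its distance $d$. Let $p$ be uniform, and let $w_x(y)$ be proportional to $d(x,y)^{-1/\beta}$ for some $\beta>1$. Then $W(x)\sim q_p$ for all $x$, and the mutual information is finite. A mean exists iff $\alpha<\beta$.

Indeed, for $\alpha<\beta$ the uniform distribution is in $\mathcal D_{\alpha,p}$. For $\alpha\ge\beta$, admissibility would give a set $S$ of positive measure with $G(\mathbb 1_S)<\infty$, as in (8). But $\int_Sd(x,y)^{-\alpha/\beta}dx=\infty$ at every Lebesgue density point $y$ of $S$, because each sufficiently small dyadic shell around $y$ contributes at least a fixed constant. Hence $G(\mathbb 1_S)=\infty$.

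## V. Dependence of the Augustin Mean on the Input Distribution

The map $p\mapsto q_{\alpha,p}$ is nonlinear in general, so the usual data processing inequality does not apply to it. Let $H(u,v)=(\operatorname{tr}[(\sqrt u-\sqrt v)^2])^{1/2}$ be the Hellinger distance between states, and define it in the same way for input distributions.

**Theorem 3.** *Let $p$ and $p'$ be admissible for the order $\alpha$ on the same channel, with means $q$ and $q'$.*

(a) *If $\alpha>1$, then*

$$\operatorname{tr}[(q-\gamma q')^+]\le\|(p-\gamma p')^+\|\qquad\forall\gamma>0.$$

*In particular, $\|q-q'\|\le\|p-p'\|$. In the classical model, $D_f(q\|q')\le D_f(p\|p')$ for every $f$-divergence, and hence for the Rényi divergence of every order $\lambda\in(0,\infty)$.*

(b) *If $\alpha<1$, then*

$$H(q,q')\le\frac{H(p,p')}{2\sqrt{\alpha(1-\alpha)}}.$$

(c) *In the classical model, if $\frac12\le\alpha<1$ and $1-\alpha\le\lambda\le\alpha$, then*

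$$D_\lambda(q\|q')\le D_\lambda(p\|p').\tag{9}$$

*In particular, $H(q,q')\le H(p,p')$ for these $\alpha$.*

(d) *The constant in (b) is optimal for each $\alpha\le\frac12$. If $\alpha<1$, and $\lambda\in(0,\infty)$ satisfies $\lambda>\alpha$ or $\lambda<1-\alpha$, then (9) fails for some channel and some $p,p'$. Classical channels with two inputs and two outputs suffice for both assertions.*

*Proof.* In the classical model we use one reference measure for both $p$ and $p'$.

(a) We first show that for any input distribution $\hat p$ and any $s>0$,

$$s\hat p\le p\quad\Longrightarrow\quad s\,q_{\alpha,\hat p}\le q_{\alpha,p}.\tag{10}$$

Here $s\le1$, and $\hat p\prec p$ is admissible. Write $\hat q=q_{\alpha,\hat p}$ and $g=d(s\hat p)/dp\le1$. Consider the weight $c=s^{\alpha-1}g/Z(\hat q)$ for the input distribution $p$.

Equation (4) for $\hat p$ gives $B(c)=(s\hat q)^\alpha$. Hence $z(c)=s^{1-\alpha}Z(\hat q)$ and $c\,z(c)\le g\le1$. So $c$ is a subsolution, and $(s\hat q)^\alpha\le B(c_*)=q^\alpha$. Lemma 1(a) gives (10).

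Now let $s=\|p\wedge\gamma p'\|$, so that $1-s=\|(p-\gamma p')^+\|$. The claim is trivial if $s=0$. Otherwise take $\hat p=(p\wedge\gamma p')/s$. Applying (10) to $p$ and to $p'$ gives $s\hat q\le q$ and $s\hat q\le\gamma q'$. Therefore

$$q-\gamma q'\le q-s\hat q.$$

The right side is positive and has trace $1-s$, which proves the inequality. The case $\gamma=1$ is the norm bound.

In the classical model, we have shown that $\|q\wedge\gamma q'\|\ge\|p\wedge\gamma p'\|$ for all $\gamma$. Every $f$-divergence $D_f(u\|v)$ is an integral over $\gamma$ of $(1\wedge\gamma)-\|u\wedge\gamma v\|$ against a positive measure that depends only on $f$ [19]. The remaining claims follow.

(b) Identify $p$ and $p'$ with their densities relative to $\mu=p+p'$, and let $C=\{pp'>0\}$. By (5),

$$\operatorname{tr}[q^\alpha q'^{1-\alpha}]+\operatorname{tr}[q'^\alpha q^{1-\alpha}]\ge\int_C\left(p\,\frac{Z(q')}{Z(q)}+p'\,\frac{Z(q)}{Z(q')}\right)d\mu\ge2\int\sqrt{pp'}\,d\mu.\tag{11}$$

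For numbers $a,b\ge0$, the Cauchy–Schwarz inequality applied to $\int_b^at^{(\alpha-1)/2}t^{-\alpha/2}dt$ gives the Stroock–Varopoulos inequality

$$4\alpha(1-\alpha)(\sqrt a-\sqrt b)^2\le a+b-a^\alpha b^{1-\alpha}-b^\alpha a^{1-\alpha}.$$

Apply it to the densities of $q$ and $q'$, or to their Nussbaum–Szkoła distributions, and integrate. Together with (11), this gives

$$4\alpha(1-\alpha)H(q,q')^2\le2-2\int\sqrt{pp'}\,d\mu=H(p,p')^2.$$

(c) Let $A=\{qq'>0\}$ and $r=q/q'$ on $A$. Define

$$M_x(s)=\int_Ar^sw_x^\alpha q'^{1-\alpha}d\nu,\qquad J=\int q^\lambda q'^{1-\lambda}d\nu.$$

By (4), for $\mu$-almost every $x\in C$ the density $w_x$ vanishes $\nu$-a.e. outside $A$. Hence $M_x(0)=Z_x(q')$ and $M_x(1-\alpha)=Z_x(q)$, and both are positive and finite, $\mu$-a.e. on $C$.

We write $J$ in two ways, and substitute (4) for $q^\alpha$ and for $q'^\alpha$:

$$J=\int_Aq^\alpha r^{\lambda-\alpha}q'^{1-\alpha}d\nu\ge\int_Cp\,\frac{M(\lambda-\alpha)}{M(1-\alpha)}\,d\mu,$$

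$$J=\int_Aq'^\alpha r^{\lambda}q'^{1-\alpha}d\nu\ge\int_Cp'\,\frac{M(\lambda)}{M(0)}\,d\mu.$$

Since $J\le1$, both numerators are finite $\mu$-a.e. on $C$. Hölder's inequality gives

$$J\ge\int_Cp^\lambda p'^{1-\lambda}\,\frac{M(\lambda-\alpha)^\lambda M(\lambda)^{1-\lambda}}{M(1-\alpha)^\lambda M(0)^{1-\lambda}}\,d\mu.\tag{12}$$

The function $\ln M_x$ is convex. On $[\lambda-\alpha,\lambda]$ it lies below the affine function $L$ that agrees with it at the endpoints. The hypothesis on $\lambda$ says exactly that this interval contains $0$ and $1-\alpha$. Thus

$$\lambda\ln M_x(1-\alpha)+(1-\lambda)\ln M_x(0)\le L\big(\lambda(1-\alpha)\big)=\lambda L(\lambda-\alpha)+(1-\lambda)L(\lambda).$$

So the fraction in (12) is at least one. Since $\lambda<1$, this proves (9). The case $\lambda=\frac12$ is the Hellinger bound.

Part (d) is proved in Appendix C. ∎

**Remark 2.** The Cauchy–Schwarz inequality gives $\|q-q'\|\le2H(q,q')$ in both models, and $H(p,p')^2\le\|p-p'\|$. Hence $p\mapsto q_{\alpha,p}$ is uniformly continuous in norm on the admissible input distributions. By Lemma 2(a), these form the closure of $\{p:I_\alpha(p;W)<\infty\}$. The mean of Theorem 1 is therefore the only continuous extension of the minimizer of (1) to that closure.

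## VI. Discussions

The existence proof in [8] extracts a minimizer of (1) from a minimizing sequence, which requires a finite infimum. We construct a solution of (4) first and deduce its optimality afterwards. The bounds (6) and (7) make this possible, because they do not involve the Augustin information.

Comparing candidates through the expectation of a difference, when both expectations are infinite, is an established idea for reverse information projections [20], [21]. The derivation of (6) adapts the construction of the numéraire in mathematical finance; see [21, §2] and its references. There too the logarithm is approximated, and Fatou's lemma is applied to the first order condition.

For $\alpha>1$, the description of candidates by weights on the input set appears in [11]. The monotonicity in Lemma 1(a) underlies the finite dimensional contraction argument of [12], which also relates these orders to gross substitutes in Fisher markets. A contraction argument of that kind needs a starting point at finite Thompson distance from its image, and admissibility does not directly supply one.

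We take the greatest subsolution instead, in the manner of Perron's method. Fortet's monotone approach to the Schrödinger system [22] is a related use of order. The additional step is Lemma 5, which resembles the extraction of a subgraph of large minimum degree by repeated deletion. The passage from (10) to Theorem 3(a) is the argument of Crandall and Tartar [23].

We have not treated the order $\infty$, the sandwiched divergence, or output σ-algebras that are not countably generated. Theorems 2(c) and 3(c), and the $f$-divergence statement in Theorem 3(a), are proved only for classical channels.

## Appendix

### A. Proof of Lemma 1

In the classical model, $\langle a,b\rangle=\int ab^{-\theta}d\nu$. Part (a) holds pointwise, and (b) follows from Tonelli's theorem. Part (c) is the integral of the weighted arithmetic–geometric mean inequality

$$a^{1/\alpha}\le\tfrac1\alpha ab^{-\theta}+\theta b^{1/\alpha},\qquad a\in[0,\infty],\ b\in[0,\infty).\tag{13}$$

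For (d), $B(c_n)$ converges monotonically to $B(c)$ $\nu$-a.e. In the decreasing case this uses dominated convergence and $B(c_1)<\infty$ $\nu$-a.e. Monotone convergence under $\nu$ gives both assertions.

In the quantum model, the Löwner–Heinz theorem states that $t\mapsto t^s$ is operator monotone for $s\in[0,1]$. Inversion reverses order, so (a) follows. If $b$ has eigenvalues $b_j$ and eigenbasis $f_j$, then

$$\langle a,b\rangle=\sum\nolimits_jb_j^{-\theta}f_j^*af_j,$$

which gives (b). Jensen's inequality gives $f_j^*a^{1/\alpha}f_j\le(f_j^*af_j)^{1/\alpha}$. Applying (13) and summing over $j$ proves (c).

For (d), $\|B(c_n)-B(c)\|\le\mathbf E|c_n-c|\to0$. Hence $B(c_n)^{1/\alpha}$ and $(B(c_n)+\varepsilon)^{-\theta}$ converge in operator norm to the corresponding functions of $B(c)$. The first assertion follows from (a) and the lower semicontinuity of the trace on positive operators. The second follows by exchanging the suprema over $n$ and $\varepsilon$.

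In both models, (b) and (c) give

$$G(c)\le\tfrac1\alpha\mathbf E[c\,z(c')]+\theta G(c'),\qquad G(c')=\tfrac1\alpha\mathbf E[c'z(c')]+\theta G(c').$$

All terms are finite, and subtraction proves (e). ∎

### B. Proof of Lemma 2

We first show that for any states $q_1,q_2,\dots$ there is a state $q$ such that $D_\alpha(W(x)\|q)$ is finite whenever some $D_\alpha(W(x)\|q_n)$ is finite.

In the classical model, take $q=\sum_n2^{-n}q_n$. In the quantum model with $\alpha<1$, take any faithful state. In the quantum model with $\alpha>1$, put $b_n=2^{-n}q_n^\alpha$ and $b=\sum_nb_n$. Then

$$\operatorname{tr}b^{1/\alpha}=\sum\nolimits_n\langle b_n,b\rangle\le\sum\nolimits_n\langle b_n,b_n\rangle=\sum\nolimits_n2^{-n/\alpha}<\infty.$$

By Lemma 1(a), $q=b^{1/\alpha}/\operatorname{tr}b^{1/\alpha}$ has the required property.

(a) If $q_0\in\mathcal D_{\alpha,p}$, condition $p$ on $\{x:D_\alpha(W(x)\|q_0)\le n\}$ for large $n$. The resulting distributions have finite Augustin information and converge to $p$.

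Conversely, let $p_n\to p$ with $I_\alpha(p_n;W)<\infty$. Choose $q_n\in\mathcal D_{\alpha,p_n}$ and form $q$ as above. The set where $D_\alpha(W(x)\|q)=\infty$ is null for every $p_n$, and hence for $p$.

(b) Apply the construction to $q_n=W(x_n)$, where the $x_n$ are the locations of the point masses.

(c) In the quantum model, any faithful state is in $\mathcal D_{\alpha,p}$. In the classical model, admissibility and (3) give $\operatorname{tr}w_x>0$ $p$-a.s. For $\nu=q_p$, this is the stated condition. Conversely, that condition gives $q_p\in\mathcal D_{\alpha,p}$.

(d) If $q_0\in\mathcal D_{\alpha,p}$, the weight $c=1/Z(q_0)$ is positive $p$-a.s., and $G(c)\le1$ by Lemma 1(b),(c). Take $dp'/dp=c/\mathbf E[c]$.

Conversely, given $p'$, put $c=1\wedge(dp'/dp)$. Then $c>0$ $p$-a.s. and $0<G(c)<\infty$. Lemma 1(b) gives $z(c)<\infty$ $p$-a.s. Since $\operatorname{tr}w_x=1$ $p$-a.s., the state $B(c)^{1/\alpha}/G(c)$ is in $\mathcal D_{\alpha,p}$. ∎

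### C. Proof of Theorem 3(d)

Let $(X,Y)$ have distribution $p(x)V(y|x)$ on a finite set, with strictly positive marginals $p$ and $q$. Define the channel by

$$W(y|x)\propto\big(V(y|x)\,q(y)^{\alpha-1}\big)^{1/\alpha}.$$

Then $W_\alpha^q=V$, so $q=q_{\alpha,p}$ by Theorem 1. For a positive function $a$ on the inputs, put

$$r(y)=\mathbf E[a(X)|Y=y]^{1/\alpha},\qquad N=\mathbf E[r(Y)],$$

$$q'(y)=\frac{q(y)r(y)}N,\qquad p'(x)=\frac{p(x)\,a(x)\,\mathbf E[r(Y)^{1-\alpha}|X=x]}N.$$

Then $p'(x)W_\alpha^{q'}(y|x)=p(x)V(y|x)a(x)r(y)^{1-\alpha}/N$, and its sum over $x$ is $q'(y)$. Hence $p'$ is a probability distribution and $q'=q_{\alpha,p'}$.

*The constant in (b).* Let $\alpha\le\frac12$ and $s=\sqrt{\alpha/(1-\alpha)}\le1$. Take $x,y\in\{-1,1\}$, uniform $p$, $V(y|x)=(1+sxy)/2$, and $a(x)=1+\varepsilon x$. As $\varepsilon\to0$,

$$\frac{q'(y)}{q(y)}=1+\frac{\varepsilon sy}\alpha+O(\varepsilon^2),\qquad\frac{p'(x)}{p(x)}=1+2\varepsilon x+O(\varepsilon^2).$$

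Therefore $H(q,q')/H(p,p')$ tends to $s/(2\alpha)=1/(2\sqrt{\alpha(1-\alpha)})$.

*Failure of (9).* Take $x,y\in\{0,1\}$, $p(1)=\varepsilon$, $V(1|0)=0$, and $V(1|1)=1-\eta$ with $\eta\in(0,1)$. Let $a(0)=1$ and $a(1)=t^\alpha$ with $t>0$. Then $q(1)=\varepsilon(1-\eta)$, $r(1)=t$, and $r(0)=1+O(\varepsilon)$. As $\varepsilon\to0$,

$$q'(1)/q(1)\to t,\qquad p'(1)/p(1)\to t+\eta(t^\alpha-t).$$

Let $\varphi(t)=\frac{t^\lambda-1-\lambda(t-1)}{\lambda-1}$, read as $t\ln t-t+1$ when $\lambda=1$. Expanding the two binary divergences gives

$$\frac{D_\lambda(p'\|p)-D_\lambda(q'\|q)}\varepsilon\to\varphi\big(t+\eta(t^\alpha-t)\big)-(1-\eta)\varphi(t).$$

The right side vanishes at $\eta=0$. Since $\varphi(t)-t\varphi'(t)=1-t^\lambda$, its derivative in $\eta$ at zero is

$$1-t^\lambda+t^\alpha\varphi'(t).\tag{14}$$

Here $\varphi'(t)=\lambda(t^{\lambda-1}-1)/(\lambda-1)$, or $\ln t$ when $\lambda=1$.

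If $\lambda>\alpha$, then $t^\alpha\varphi'(t)=o(t^\lambda)$ as $t\to\infty$, because $\alpha<1$. If $\lambda<1-\alpha$, then $t^\alpha\varphi'(t)\to-\infty$ as $t\to0$. In either case, (14) is negative for some $t$. Fix such a $t$, then a small $\eta$, and then a small $\varepsilon$. This gives $D_\lambda(q'\|q)>D_\lambda(p'\|p)$. ∎
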